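# Quadratic functional estimation under multiplicative measurement error: the minimax rate depends on a second Mellin line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive random variable $X$ is observed through $Y=XU$, where the error $U$ has a known density. The spectral cut-off estimator of a weighted $L^2$-norm of the density of $X$, or of one of its derivatives, uses the error only through the modulus of its Mellin transform on one line $\operatorname{Re}z=c$. We ask whether this modulus determines the minimax rate. For every $c\neq1$ it does not: the line $\operatorname{Re}z=1$ matters as well. For errors with decay orders $p$ and $q$ on the two lines we find the minimax rate over Mellin–Sobolev classes of order $s$. The spectral cut-off exponent is optimal if and only if $p-q\le s+1/(8p)$. We construct errors with identical moduli on the line $c$ and different minimax rates. We also construct an error whose transform on this line is uniformly close in ratio to a log-normal one, and for which the rate is polynomial.

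## 1 Introduction

Let $X$ and $U$ be independent positive random variables with an unknown density $f$ and a known density $\varphi$. From $n$ independent copies of $Y=XU$ we want to estimate

$$\theta(f)=\int_0^\infty |f^{(a)}(x)|^2\,x^{2(c+a)-1}\,dx ,$$

where $a\in\mathbb N_0$ and $c\in\mathbb R$ are given. The choice $a=0$, $c=\frac12$ gives $\int f^2$.

For direct observations the minimax rates and their elbow are due to Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996). Butucea (2007) treats additive errors on the line, and Schluttenhofer and Johannes (2020) treat them on the circle. Mellin methods for multiplicative errors are developed by Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2021), where the line of integration appears as a parameter. Recent work covers testing (Johannes and Neubert, 2025) and linear functionals under an unknown error law (Johannes and Siebel, 2026).

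The closest work is Neubert, Comte and Johannes (2024), cited as NCJ. They estimate $\theta(f)$ by a spectral cut-off U-statistic. Over a Mellin–Sobolev class of order $s$, its mean squared error is at most of order

$$n^{-1}\vee n^{-\frac{8(s-a)}{4s+4p+1}}\qquad\text{or}\qquad(\log n)^{-\frac{4(s-a)}\sigma},\tag{1.1}$$

according as the Mellin transform $\mathcal M_c[\varphi]$ decays like $|t|^{-p}$ or like $e^{-|t|^\sigma}$. For $a=0$ these are the additive rates. NCJ suggest that they are minimax and leave the lower bound open.

Unlike a density estimator, their statistic does not use the phase of $\mathcal M_c[\varphi]$. Two errors with the same $|\mathcal M_c[\varphi]|$ lead to the same estimator. *Do they lead to the same minimax rate?*

For $c\ne1$ they need not. Suppose that $\mathcal M_1[\varphi]$ decays like $|t|^{-q}$, let $p\ge1$ and $q>\frac12$, and put $d=p-q$. We show that the rate is

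$$r_n=n^{-1}\vee n^{-4(s-a)/\Xi},\qquad \Xi=\min\Big\{2s+2p+\tfrac12,\ \ 2s+2p+\tfrac{2p}{4p-1}(2s+1-2d),\ \ 4s+2q+1\Big\}.\tag{1.2}$$

Under a weak moment condition, our upper and lower bounds match up to a logarithm. They match up to constants under a further condition, which holds in all our ordinary smooth examples. The first entry of the minimum gives (1.1). The last does not involve $p$, and it remains an upper bound even when $\mathcal M_c[\varphi]$ has Gaussian decay.

Our estimator switches between the two lines according to location and frequency. It also uses positivity to discard regions of small mass. It is therefore not quadratic, as with the thresholding estimators of Cai and Low (2005). Its ingredients include wavelet–vaguelette inversion (Donoho, 1995) and medians of means (Nemirovsky and Yudin, 1983). The lower bound compares two mixtures (Tsybakov, 2009, Chapter 2). We move this comparison to a Gaussian model through the "less noisy" order of Körner and Marton (1977), whose tensorization is known (see Polyanskiy and Wu, 2017).

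Section 2 describes the problem and the estimator. Sections 3 and 4 give the upper and lower bounds, and Section 5 gives examples. Auxiliary results and the longest proof are in the appendix. We do not treat data-driven tuning or the survival function, both of which NCJ consider.

## 2 Methodology

**The model and the Mellin transform.** Fix $c\neq1$ and write $\mathcal M_c[h](t)=\int_0^\infty h(x)x^{c-1+2\pi it}dx$. The following assumption is in force throughout.

**Assumption A.** *The functions $x\varphi(x)$ and $x^{2c-1}\varphi(x)$ are bounded, and $\mathbb E\,U^{2c-2}<\infty$.*

Only the bound on $x\varphi(x)$ is not already required by NCJ.

**Estimation problem.** Let $a\in\mathbb N_0$, $s>a$ and $\omega^2(t)=\prod_{j=0}^{a-1}((c+j)^2+4\pi^2t^2)$. Then $\theta(f)=\int|\mathcal M_c[f]|^2\omega^2$. As in NCJ, $\mathcal F$ is the class of densities with

$$\int(1+t^2)^s|\mathcal M_c[f](t)|^2dt\le L^2,\qquad \mathbb E\,X^{2c-2}\le L^2 .$$

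We take $L$ large enough that some smooth density $f_\circ$ with compact support in $(0,\infty)$ satisfies both inequalities strictly. The minimax risk is

$$\mathcal R_n(\varphi)=\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathbb E\,|\hat\theta-\theta(f)|^2 .$$

Constants, including those in $\lesssim$ and $\asymp$, never depend on $n$ or $f$. The sample size is always taken large enough.

**Logarithmic coordinates.** Put $\gamma=c-1$ and

$$\xi=\gamma\log X,\qquad \eta=\gamma\log U,\qquad Z=\gamma\log Y=\xi+\eta .$$

Call their densities $\mathsf f$, $\mathsf e$ and $\mathsf g$, and set $F(u)=e^u\mathsf f(u)$. We write $\hat h(t)=\int e^{itu}h(u)du$ and $F(I)=\int_IF$. Since $\hat F(t)=\mathcal M_c[f](\gamma t/2\pi)$, Plancherel's identity gives

$$\theta(f)=\|\mathcal DF\|_2^2,\qquad\mathcal D=|\gamma|^{1/2}\prod_{j=0}^{a-1}\Big(\gamma\frac d{du}-c-j\Big).$$

The Mellin–Sobolev norm of $f$ is equivalent to the Sobolev norm $\|F\|_{H^s}$. Assumption A gives $\mathsf e(u)\lesssim1\wedge e^{-2u}$. Hence, for $f\in\mathcal F$,

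$$\|F\|_{H^s}\lesssim1,\qquad\int e^{|u|}F(u)\,du\lesssim1,\qquad\mathsf g(y)\lesssim1\wedge e^{-2y}.\tag{2.1}$$

Finally let $\Phi(z)=\mathbb E\,e^{z\eta}$. Then $\Phi(1+it)=\mathcal M_c[\varphi](\gamma t/2\pi)$ and $\Phi(it)=\mathcal M_1[\varphi](\gamma t/2\pi)$.

**Estimation strategy.** The two bounds on $\mathsf g$ in (2.1) permit an inversion on either line.

**Assumption B.** *For some $p\in[1,\infty]$ and $q\in(\frac12,\infty)$, and all $t$,*

$$|\mathcal M_c[\varphi](t)|\gtrsim(1+|t|)^{-p},\qquad|\mathcal M_1[\varphi](t)|\gtrsim(1+|t|)^{-q}.$$

*The value $p=\infty$ means that the first condition is dropped. In that case $d=\infty$ and $\Xi=4s+2q+1$.*

Let $h$ be real, compactly supported and sufficiently smooth. For $x\in\{0,1\}$ put $h_x(u)=e^{(1-x)u}h(u)$ and

$$K^x_h(y)=\frac1{2\pi}\int e^{(x+it)y}\,\frac{\hat h_x(-t)}{\Phi(x+it)}\,dt .$$

Fubini's theorem and Fourier inversion give $\mathbb E\,K^x_h(Z)=\langle F,h\rangle$. By (2.1) and Plancherel's identity,

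$$\mathbb E\,K^1_h(Z)^2\lesssim\|h\|_{H^p}^2,\qquad\mathbb E\,K^0_h(Z)^2\lesssim\|e^uh\|_{H^q}^2 .\tag{2.2}$$

So the noise level at location $u$ and frequency $\kappa$ is

$$N(u,\kappa)=\kappa^{2p}\wedge e^{2u}\kappa^{2q}.$$

The *kernel for $(u,\kappa)$* is $K^1$ if the first term is smaller, and $K^0$ otherwise. If $p=\infty$, the first term is omitted and only $K^0$ is used.

Let $\psi_\lambda$, $\lambda=(j,l)$, $j\ge-1$, be the compactly supported wavelet basis of Appendix A, and let $u_\lambda$ be the left end of the support of $\psi_\lambda$. Then

$$\theta(f)=\sum_\lambda\beta_\lambda^2,\qquad \beta_\lambda=\langle F,\mathcal D^*\psi_\lambda\rangle .$$

Let $K_\lambda$ be the kernel for $(u_\lambda,2^j)$ applied to $h=\mathcal D^*\psi_\lambda$.

Let $k=2^{j_1}$ be the largest power of two with $k^\Xi\le n$. A *cell* is a dyadic interval of length $1/k$. A *window* is an interval $[\ell,\ell+1)$ with $\ell\in\mathbb Z$ and $|\ell|\le(s+\frac12)\log k$. Put

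$$\mu_\ell=e^\ell k^{-2s-1},\qquad Q(\ell,\kappa)=\frac{N(\ell,\kappa)}{n\kappa\mu_\ell^2}.$$

Fix an integer $r\ge2/(2q-1)$ and a smooth $b_0$ with $\mathbb 1_{[0,1]}\le b_0\le\mathbb 1_{[-1,2]}$. For a dyadic interval $I$ of length $1/\kappa$ set $b_I(u)=b_0(\kappa(u-\inf I))$ and $m_I=\langle F,b_I\rangle$. The estimator is built in three steps.

1. A dyadic interval $I$ of length $1/\kappa$ in window $\ell$ is *tested* if $1\le\kappa\le k$ and $Q(\ell,\kappa)\le1$. Split the first half of the sample into $2r-1$ groups of equal size. In each group, average the kernel for $(\ell,\kappa)$ applied to $b_I$. Let $\hat m_I$ be the median of these averages. The interval *passes* if $\hat m_I>\mu_\ell$.

2. A cell is *kept* if it lies in a window and every tested interval containing it passes. Let $S$ be the set of $\lambda$ with $j<j_1$ such that the support of $\psi_\lambda$ meets a kept cell.

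3. Using the $n'$ observations of the second half, set

$$\hat\theta=\frac1{n'(n'-1)}\sum_{i\ne i'}\sum_{\lambda\in S}K_\lambda(Z_i)K_\lambda(Z_{i'}).\tag{2.3}$$

## 3 Upper bound and rates

### 3.1 Upper bound

In this subsection Assumption B holds with $p>q$, and $f\in\mathcal F$. Let $\kappa_\ell$ be the largest value of $\kappa$ tested in window $\ell$, with $\kappa_\ell=1$ if there is none. Let $M_\ell$ be the number of kept cells in that window. Put

$$J_\ell=k^{2s+1}e^{-2\ell},\qquad w_\ell=e^\ell F([\ell-1,\ell+2]).$$

By (2.1), $\sum_\ell w_\ell\lesssim1$.

**Lemma 3.1.** *We have*

$$\mathbb E\Big(\sum_{I\text{ cell, not kept}}F(I)^2\Big)^2\lesssim k^{-4s-2},\qquad\mathbb E\,M_\ell\lesssim w_\ell J_\ell\frac k{\kappa_\ell}+\frac k{\kappa_\ell^2}.$$

*Proof.* The function $Q(\ell,\kappa)/\kappa^{2q-1}$ is nondecreasing in $\kappa$. So if anything is tested in window $\ell$, then all dyadic $\kappa\le\kappa_\ell$ are tested, and $Q(\ell,\kappa)^r\le(\kappa/\kappa_\ell)^2$.

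By (2.2), each group average has variance $\lesssim Q(\ell,\kappa)\mu_\ell^2$. The median deviates by $y$ only if $r$ of the averages do. Chebyshev's inequality therefore gives, for tested $I$ of length $1/\kappa$,

$$\mathbb P(|\hat m_I-m_I|\ge y)\lesssim(\kappa/\kappa_\ell)^2(\mu_\ell/y)^{2r}.\tag{3.1}$$

Let $I$ be a cell in window $\ell$ with $F(I)>2\mu_\ell$. Since $F\ge0$, every dyadic $I'\supseteq I$ has $m_{I'}\ge F(I)$. Summing (3.1) over the tested $I'\supseteq I$, with $y=F(I)/2$, gives

$$\mathbb P(I\text{ not kept})\lesssim\mu_\ell^2/F(I)^2 .$$

This also holds, trivially, if $F(I)\le2\mu_\ell$. By Minkowski's inequality, the contribution of the windows to the sum has $L^2(\mathbb P)$-norm

$$\lesssim\sum_\ell\mu_\ell F([\ell,\ell+1))\lesssim k^{-2s-1}.$$

Outside the windows the total mass of $F$ is $\lesssim k^{-s-1/2}$. This proves the first bound.

The second bound is trivial if nothing is tested. Otherwise call a tested interval *heavy* if $m_I>\mu_\ell/2$. At each level the window contains at most $6w_\ell J_\ell$ heavy intervals.

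Consider a cell whose shortest heavy ancestor has length $1/\kappa$. There are at most $6w_\ell J_\ell k/\kappa$ such cells. If $\kappa<\kappa_\ell$, its ancestor of length $1/(2\kappa)$ is tested and not heavy. By (3.1), the cell is then kept with probability $\lesssim(\kappa/\kappa_\ell)^2$. This bound is trivial for $\kappa=\kappa_\ell$. Summing over $\kappa$ gives the first term.

A cell without a heavy ancestor is kept only if the whole window passes. By (3.1) this has probability $\lesssim\kappa_\ell^{-2}$, which gives the second term. ∎

Put $\sigma_\lambda^2=2^{2ja}N(u_\lambda,2^j)$ and $v_\ell=k^{2s}N(\ell,k)/n$.

**Proposition 3.2.** *The estimator (2.3) satisfies*

$$\mathbb E\,|\hat\theta-\theta(f)|^2\lesssim k^{-4(s-a)}\Big(1+\sum_\ell v_\ell^2\,\mathbb E\,M_\ell\Big)+\frac1n\sum_{\lambda:\,j<j_1}\beta_\lambda^2\sigma_\lambda^2 .$$

*Proof.* Given the first half of the sample, $\hat\theta$ has mean $\sum_{\lambda\in S}\beta_\lambda^2$.

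*Bias.* The levels $j\ge j_1$ contribute $\lesssim k^{-2(s-a)}$. Let $h$ be a finite combination, of unit $L^2$-norm, of the $\psi_\lambda$ with $j<j_1$ and $\lambda\notin S$. It vanishes on the kept cells. Expanding $h$ in the scaling functions of level $j_1$ shows that $\sum_{I\text{ cell}}\sup_I|\mathcal D^*h|^2\lesssim k^{2a+1}$. By the Cauchy–Schwarz inequality,

$$\sum_{\lambda\notin S,\ j<j_1}\beta_\lambda^2=\sup_h\langle F,\mathcal D^*h\rangle^2\lesssim k^{2a+1}\sum_{I\text{ not kept}}F(I)^2 .$$

By Lemma 3.1, the expected squared conditional bias is $\lesssim k^{-4(s-a)}$.

*Variance.* Split a finite sum $\sum_\lambda y_\lambda K_\lambda$ according to the kernel used. Then (2.2) and (A.1)–(A.3) give

$$\mathbb E\Big(\sum_\lambda y_\lambda K_\lambda(Z)\Big)^2\lesssim\sum_\lambda y_\lambda^2\sigma_\lambda^2 .$$

So the covariance matrix $\Sigma$ of $(K_\lambda(Z))_{\lambda\in S}$ is bounded, as a quadratic form, by a multiple of $\operatorname{diag}(\sigma_\lambda^2)$. By Hoeffding's decomposition, the conditional variance of $\hat\theta$ is

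$$\frac4{n'}\beta_S^\top\Sigma\beta_S+\frac{2\operatorname{tr}\Sigma^2}{n'(n'-1)}\lesssim\frac1n\sum_{\lambda\in S}\beta_\lambda^2\sigma_\lambda^2+\frac1{n^2}\sum_{\lambda\in S}\sigma_\lambda^4 .$$

A cell in window $\ell$ meets a bounded number of wavelets at each level, and they have $|u_\lambda-\ell|\lesssim1$. Summing a geometric series over the levels gives $\sum_{\lambda\in S}\sigma_\lambda^4\lesssim k^{4a}\sum_\ell N(\ell,k)^2M_\ell$. Taking expectations completes the proof. ∎

### 3.2 Rates

Write $\chi=2s+1-2d$. The minimum in (1.2) is attained as follows.

| Case | Range of $d=p-q$ | $\Xi$ |
|---|---|---|
| I | $d\le s+\frac1{8p}$ | $2s+2p+\frac12$ |
| II | $s+\frac1{8p}<d<s+\frac12$ | $2s+2p+\frac{2p}{4p-1}\chi$ |
| III | $d\ge s+\frac12$ | $4s+2q+1$ |

**Theorem 3.3.** *Under Assumption B, $\mathcal R_n(\varphi)\lesssim r_n$. The bound is attained by the estimator of NCJ in Case I and by (2.3) in Cases II and III.*

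**Remark 3.4.** In Cases II and III we have $4s<\Xi<2s+2p+\frac12$. So $r_n$ is smaller than the first rate in (1.1) by a power of $n$.

The reason is as follows. At frequency $k$, the line $1$ is the better one wherever $e^u<k^d$. The remaining region carries $F$-mass of order at most $k^{-d}$. For $d>s$, it can hold energy $k^{-2s}$ only in narrow positive spikes, and these can be located at a coarser resolution.

*Proof of Theorem 3.3.* Proposition 3.2 of NCJ bounds the risk of their estimator with cut-off $k$ by a multiple of

$$\Big(\int_{|t|>k}|\mathcal M_c[f]|^2\omega^2\Big)^2+\frac1{n^2}\int_{-k}^k\frac{\omega^4}{|\mathcal M_c[\varphi]|^4}+\frac1n\int_{-k}^k\frac{|\mathcal M_c[f]|^2\omega^4}{|\mathcal M_c[\varphi]|^2}.$$

This is $\lesssim k^{-4(s-a)}+k^{4p+4a+1}/n^2+(1\vee k^{2p+4a-2s})/n$, which is $\lesssim r_n$ in Case I.

In Case II put $J=k^\chi$ and $\rho=J^{1/(4p-1)}$. In Case III put $J=\rho=1$. With $x_\ell=J/J_\ell$, we claim that

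$$v_\ell\le\frac{1\wedge x_\ell}{\sqrt{J\rho}},\qquad\kappa_\ell\ge\frac k{2\rho}(1\wedge x_\ell).\tag{3.2}$$

In Case II we have $N(\ell,k)=k^{2p}(1\wedge x_\ell)$ and $n\ge k^{2s+2p}\sqrt{J\rho}$, which gives the first inequality. Moreover $\mu_\ell^{-2}=k^{2s+1}J_\ell$ and $\sqrt{J/\rho}=\rho^{2p-1}$, so

$$Q(\ell,\kappa)\le(\kappa\rho/k)^{2p-1}/x_\ell .$$

Since $2p-1\ge1$, this is at most one for $\kappa\le(k/\rho)(1\wedge x_\ell)$. This gives the second inequality.

In Case III we have $x_\ell\le1$ in every window. From $N(\ell,k)\le e^{2\ell}k^{2q}$ and $n\ge k^{4s+2q+1}$ we get $v_\ell\le x_\ell$ and $Q(\ell,k)\le1$. So (3.2) holds again.

Lemma 3.1 and (3.2) now give

$$\sum_\ell v_\ell^2\,\mathbb E\,M_\ell\lesssim\sum_\ell\Big(w_\ell+\frac\rho{Jk}\Big)\lesssim1,$$

because $\rho\le J$ and there are $O(\log k)$ windows.

It remains to bound the last term of Proposition 3.2. In Case II we have $p>s$, so (A.1) gives

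$$\sum_{j<j_1}\beta_\lambda^2\sigma_\lambda^2\le\sum_{j<j_1}2^{2j(a+p)}\beta_\lambda^2\lesssim k^{4a+2p-2s}\le nk^{-4(s-a)} .$$

In Case III, (2.1) gives $\sum_le^{u_\lambda}|\beta_\lambda|\lesssim2^{j(a+1/2)}$ at each level $j$. Hence

$$\sum_{j<j_1}\beta_\lambda^2\sigma_\lambda^2\le\sum_{j<j_1}2^{2j(a+q)}e^{2u_\lambda}\beta_\lambda^2\lesssim k^{4a+2q+1}\le nk^{-4(s-a)} .\qquad∎$$

## 4 Lower bounds

### 4.1 Ordinary smooth errors

**Theorem 4.1.** *Let $1\le p<\infty$ and $q>\frac12$. Suppose that $|\mathcal M_c[\varphi](t)|\lesssim(1+|t|)^{-p}$, that $|\mathcal M_1[\varphi](t)|\lesssim(1+|t|)^{-q}$, and that $\mathbb E\,U^{\delta(1-c)}<\infty$ for some $\delta\in(0,\frac12]$.*

*(i) Then $\mathcal R_n(\varphi)\gtrsim n^{-1}\vee(n\log n)^{-4(s-a)/\Xi}$.*

*(ii) If in addition*

$$|\Phi(x+it)|\lesssim(1+|t|)^{-q-xd}\qquad\text{for }-\delta\le x\le1+\delta,\tag{4.1}$$

*then $\mathcal R_n(\varphi)\gtrsim r_n$.*

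For $0\le x\le1$, the bound (4.1) is automatic by the Phragmén–Lindelöf principle. The condition asks that it persist slightly beyond this strip. Together with Theorem 3.3 we obtain the answer to our question.

**Corollary 4.2.** *Suppose that Assumption B and the hypotheses of Theorem 4.1(i) hold with the same $p$ and $q$. Then*

$$\lim_{n\to\infty}\frac{-\log\mathcal R_n(\varphi)}{\log n}=1\wedge\frac{4(s-a)}\Xi .$$

*This equals the exponent of the first rate in (1.1) if and only if $p-q\le s+1/(8p)$. Under (4.1), $\mathcal R_n(\varphi)\asymp r_n$.*

Theorem 4.1 is proved in Appendix B. Both hypotheses in that proof are mixtures over the positions of many spikes. Convolution with $\varphi$ spreads the spikes in a way that we do not control, so the mixtures have no product structure. The next lemma restores it. For a prior $\pi$, a subscript $\pi$ denotes the $\pi$-average.

**Lemma 4.3.** *Let $\vartheta$ range over a finite set. Let $\mathsf g_\vartheta$ be positive probability densities and let $h_\vartheta$ be Euclidean vectors with $\|h_\vartheta\|\le1$. Suppose that*

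$$\mathrm{KL}(\mathsf g_\pi\,\|\,\mathsf g_{\pi'})\le\tfrac14\|h_\pi-h_{\pi'}\|^2$$

*for all priors $\pi,\pi'$. Then, for all $\pi,\pi'$ and $n$,*

$$\mathrm{KL}\Big(\sum_\vartheta\pi_\vartheta\mathsf g_\vartheta^{\otimes n}\,\Big\|\sum_\vartheta\pi'_\vartheta\mathsf g_\vartheta^{\otimes n}\Big)\le\mathrm{KL}\Big(\sum_\vartheta\pi_\vartheta\mathcal N(\sqrt nh_\vartheta,I)\,\Big\|\sum_\vartheta\pi'_\vartheta\mathcal N(\sqrt nh_\vartheta,I)\Big).$$

*Proof.* Let $\mathbb Q_\vartheta=\mathcal N(h_\vartheta,I)$. If $W\sim\mathbb Q_{\pi'}$, Hoeffding's lemma gives $\log\mathbb E\,e^{\langle y,W-h_{\pi'}\rangle}\le\|y\|^2$. The variational formula for the divergence, with $y=(h_\pi-h_{\pi'})/2$, yields

$$\mathrm{KL}(\mathbb Q_\pi\,\|\,\mathbb Q_{\pi'})\ge\tfrac14\|h_\pi-h_{\pi'}\|^2\ge\mathrm{KL}(\mathsf g_\pi\,\|\,\mathsf g_{\pi'}).\tag{4.2}$$

Now replace the draws from $\mathsf g_\vartheta$ by draws from $\mathbb Q_\vartheta$, one at a time. At a given step let $V$ be the other $n-1$ observations, and let $\pi_V,\pi'_V$ be the posteriors given $V$.

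By the chain rule, the divergence before the replacement equals the divergence between the two laws of $V$, plus $\mathbb E_\pi\mathrm{KL}(\mathsf g_{\pi_V}\|\mathsf g_{\pi'_V})$. After the replacement the second term becomes $\mathbb E_\pi\mathrm{KL}(\mathbb Q_{\pi_V}\|\mathbb Q_{\pi'_V})$, which is no smaller by (4.2). After $n$ steps all observations are Gaussian, and their normalized sum is sufficient. ∎

### 4.2 Super smooth errors

Under the same moment condition, the logarithmic rate in (1.1) is minimax. The proof is a standard two-point argument. Proposition 5.4 will show that the condition cannot be omitted.

**Proposition 4.4.** *Suppose that $|\mathcal M_c[\varphi](t)|\le Ce^{-|t|^\sigma/C}$ and $\mathbb E\,U^{\delta(1-c)}<\infty$ for some $C,\sigma,\delta>0$. Then $\mathcal R_n(\varphi)\gtrsim(\log n)^{-4(s-a)/\sigma}$.*

*Proof.* Define $E$ by $\hat E(t)=e^{-t^{2m}}$, where $m\ge\sigma/2$ is an integer. The function $E$ is even, and it decays with all its derivatives faster than every exponential.

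Let $\mathsf f_\circ$ be $f_\circ$ in logarithmic coordinates. Let $\mathsf f_*$ be a mixture of $\mathsf f_\circ$ with a small fixed proportion of the density proportional to $1/\cosh3u$. Put $\Delta(u)=\epsilon k^{-s}E(u)\sin ku$. For small $\epsilon$ and all large $k$, the three densities $\mathsf f_*$ and $\mathsf f_*\pm\Delta$ correspond to members of $\mathcal F$.

The second difference of their $\theta$-values is $2\|\mathcal D(e^u\Delta)\|_2^2\gtrsim k^{-2(s-a)}$. So for one of the two signs, $\theta$ changes by $\gtrsim k^{-2(s-a)}$.

We have $|\hat E(t-i)|\lesssim e^{-t^{2m}/2}$. Inverting on the line $\operatorname{Re}z=1$ and splitting the integral at $|t|=k/2$ gives $|\Delta*\mathsf e(y)|\lesssim e^{-y-k^\sigma/C'}$. Also $\int e^{-\delta y}|\Delta*\mathsf e(y)|\,dy\lesssim1$. Use the first bound for $y\ge-(2/\delta)\log n$ and the second below this point. If $k^\sigma$ is a large multiple of $\log n$, we get $\|\Delta*\mathsf e\|_1\lesssim n^{-2}$. Le Cam's two-point bound completes the proof. ∎

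## 5 Examples

**Illustration 5.1.** Let $U$ be Beta$(\alpha,\beta)$ with $\beta\ge1$ and $\alpha+2\gamma>0$. Then $\Phi(z)$ is proportional to $\Gamma(\alpha+\gamma z)/\Gamma(\alpha+\beta+\gamma z)$, so $p=q=\beta$. For the Pareto density $x^{-2}\mathbb 1_{x>1}$ and $c<\frac32$ we have $\Phi(z)=1/(1-\gamma z)$, so $p=q=1$. In both cases (4.1) holds, and the rate of NCJ is minimax.

Oscillating error densities behave differently.

**Proposition 5.2.** *Let $p\ge1$ and $p>q>\frac12$. There are error densities $\varphi$ and $\tilde\varphi$ satisfying Assumption A such that*

$$|\mathcal M_c[\varphi](t)|=|\mathcal M_c[\tilde\varphi](t)|\asymp(1+|t|)^{-p}\quad\text{for all }t,$$

*while*

$$\mathcal R_n(\varphi)\asymp r_n,\qquad\mathcal R_n(\tilde\varphi)\asymp n^{-1}\vee n^{-\frac{8(s-a)}{4s+4p+1}} .$$

*Proof.* Let $\mathrm J_\nu$ be the Bessel function. For $0<\operatorname{Re}z<2\nu+1$, the Weber–Schafheitlin formula (Watson, 1944, §13.41) states that

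$$\Omega(z):=\int_0^\infty\mathrm J_\nu(v)^2v^{-z}dv=\frac{\Gamma(z)\,\Gamma(\nu+\frac{1-z}2)}{2^z\,\Gamma(\frac{1+z}2)^2\,\Gamma(\nu+\frac{1+z}2)} .$$

This function has no zero in the strip. Stirling's formula gives $|\Omega(x+it)|\asymp(1+|t|)^{-x-1/2}$, locally uniformly in $x$.

Put $z_0=q-\frac12$ and choose $\nu$ with $2\nu+1>z_0+2d$. Let $V$ have density $\mathrm J_\nu(v)^2v^{-z_0}/\Omega(z_0)$, and set $\eta=-d\log V$. Then

$$\Phi(z)=\frac{\Omega(z_0+zd)}{\Omega(z_0)},\qquad|\Phi(x+it)|\asymp(1+|t|)^{-q-xd}$$

for $x$ in a neighbourhood of $[0,2]$. Since $\mathrm J_\nu(v)^2\lesssim v^{2\nu}\wedge v^{-1}$, we also have $\mathsf e(u)\lesssim1\wedge e^{-2u}$. Thus Assumption A and (4.1) hold, and Corollary 4.2 gives the first rate.

For $\tilde\varphi$, take the density $e^{-2u}\mathsf e(-u)/\Phi(2)$ in logarithmic coordinates and shift it by $\log\Phi(2)$. It satisfies Assumption A, and

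$$\tilde\Phi(z)=\Phi(2)^{z-1}\Phi(2-z).$$

Hence $|\tilde\Phi(1+it)|=|\Phi(1+it)|$. Its exponent on the other line is $\tilde q=p+d$, and (4.1) holds with $(\tilde q,-d)$ in place of $(q,d)$. So $\tilde\varphi$ belongs to Case I. ∎

**Illustration 5.3.** Take $\theta(f)=\int f^2$ and

$$\varphi(x)=\frac{2\,\mathrm J_1(x)^2}x,\qquad\tilde\varphi(x)=\frac{16}{3\pi}\,\mathrm J_1\Big(\frac{9\pi^2}{64x}\Big)^2 .$$

The first is the radial density of the Airy diffraction pattern, whose scale is proportional to the wavelength $X$. This pair is the case $\nu=1$, $p=2$, $q=\frac32$ of the construction. For $0<s<\frac7{16}$,

$$\mathcal R_n(\varphi)\asymp n^{-\frac{14s}{11s+14}},\qquad\mathcal R_n(\tilde\varphi)\asymp n^{-\frac{8s}{4s+9}} .$$

For $s\ge\frac7{16}$ the two rates agree. In general the gap can be much larger, because $r_n$ stops changing once $p\ge q+s+\frac12$.

For a log-normal density $\varphi_0$, (1.1) and Proposition 4.4 give $\mathcal R_n(\varphi_0)\asymp(\log n)^{-2(s-a)}$. The line $c$ does not even determine whether the rate is logarithmic.

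**Proposition 5.4.** *Let $\varphi_0$ be log-normal and let $\epsilon_1>0$. There is an error density $\varphi$ satisfying Assumption A such that*

$$\sup_t\Big|\frac{\mathcal M_c[\varphi](t)}{\mathcal M_c[\varphi_0](t)}-1\Big|\le\epsilon_1\qquad\text{and}\qquad\mathcal R_n(\varphi)\lesssim n^{-\frac{4(s-a)}{4s+13}} .$$

*Proof.* In logarithmic coordinates $\varphi_0$ is a normal density $\mathsf n$, with variance $v$ and transform $\Phi_0$. Define

$$\mathsf m(u)=(1-u)^{-2}\mathbb 1_{u<0}+e^{-3u}\mathbb 1_{u\ge0},\qquad\Psi(z)=\frac{e^{vz^3}}{(4-z)^6},\qquad\mathsf h(u)=\frac1{2\pi}\int e^{-itu}\Psi(it)\,dt .$$

The function $\mathsf h$ is real. For $0\le x\le3$ we have $|\Psi(x+it)|\asymp e^{-3vxt^2}(1+|t|)^{-6}$. Moving the contour to $\operatorname{Re}z=3$ gives $|\mathsf h(u)|\lesssim e^{-3u}$. Two integrations by parts give $|\mathsf h(u)|\lesssim u^{-2}$. Since $\log\mathsf m$ is Lipschitz, it follows that $|\mathsf h|\le C\,\mathsf n*\mathsf m$. Moreover $\int e^{zu}\mathsf h(u)du=\Psi(z)$ for $0\le\operatorname{Re}z<3$.

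For small $\epsilon$ and $0<\epsilon'<\epsilon/C$, let $\mathsf e$ be the probability density proportional to

$$\mathsf n+\epsilon\,\mathsf n*\mathsf m+\epsilon'\mathsf h .$$

It is $\lesssim1\wedge e^{-3u}$, so Assumption A holds. Uniformly in $t$, we have $\Phi(1+it)=\Phi_0(1+it)(1+O(\epsilon))$.

On the other line, $|\Phi(it)|\asymp|t|^{-6}$ for large $|t|$. A zero occurs only if

$$-\epsilon'=H(t):=\Phi_0(it)\,(1+\epsilon\hat{\mathsf m}(t))/\Psi(it).$$

The formula $\hat{\mathsf m}(t)=\int_0^\infty\frac{ye^{-y}}{y+it}dy+\frac1{3-it}$ shows that $H$ is real analytic for $t\ne0$. Its argument is $vt^3+O(1+|t|)$, so it is not real on a whole half-line. Hence $H$ is real at only countably many points, and we can choose $\epsilon'$ so that there is no zero. Theorem 3.3 then applies with $p=\infty$ and $q=6$. ∎

## Appendix

### A Auxiliary results

We use a Daubechies basis whose wavelet $\psi$ and scaling function are supported in $[0,A_0]$, $A_0\in\mathbb N$, and are of class $C^R$. Here $R>s+a+2(p+q)+2$, with $p$ omitted if it is infinite. For $j\ge0$ we have $\psi_{jl}(u)=2^{j/2}\psi(2^ju-l)$. The $\psi_{-1,l}$ are the translates of the scaling function. For $|t|<R$ (Meyer, 1992),

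$$\|h\|_{H^t}^2\asymp\sum_{j,l}2^{2jt}\langle h,\psi_{jl}\rangle^2 .\tag{A.1}$$

Suppose that $h_\ell$ is supported within a fixed distance of $\ell\in\mathbb Z$. Then, for fixed $x$ and $t$,

$$\|e^{xu}h_\ell\|_{H^t}\lesssim e^{x\ell}\|h_\ell\|_{H^t},\tag{A.2}$$

$$\Big\|\sum_\ell h_\ell\Big\|_{H^t}^2\lesssim\sum_\ell\|h_\ell\|_{H^t}^2\qquad(t\ge0).\tag{A.3}$$

The bound (A.2) holds because functions in $C_c^\infty$ are multipliers of $H^t$. For (A.3), take a smooth cut-off $b$ and consider the map $(h_\ell)\mapsto\sum_\ell b(\cdot-\ell)h_\ell$. It is bounded from $\ell^2(H^t)$ to $H^t$ for integer $t$, and hence for all $t\ge0$ by interpolation.

**Lemma A.1.** *Let $\mathsf u_1,\dots,\mathsf u_\rho$ be orthonormal. Let $t_1,\dots,t_\rho$ be vectors with $\|t_l\|\le1$ and $\langle t_l,\mathsf u_{l'}\rangle=0$ for $l\ne l'$. For $0\le\zeta\le1$ put*

$$\mathbb Q_0=\frac1\rho\sum_l\mathcal N(t_l,I),\qquad\mathbb Q_1=\frac1{2\rho}\sum_{l,\pm}\mathcal N(t_l\pm\zeta\mathsf u_l,I).$$

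*Then $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le C\zeta^4/\rho$ with a numerical constant $C$.*

*Proof.* Let $\bar t$ be the average of the $t_l$. Let $L_0,L_1$ be the densities of $\mathbb Q_0,\mathbb Q_1$ with respect to $\mathcal N(\bar t,I)$. Jensen's inequality gives $L_0\ge e^{-1/2}$. So the divergence is at most $e^{1/2}\,\mathbb E(L_1-L_0)^2$, with the expectation taken under $\mathcal N(\bar t,I)$.

This expectation is the average over $(l,l')$ of

$$e^x\big[(\cosh y-1)(\cosh y'-1)+\cosh y\cosh y'(\cosh z-1)+\sinh y\sinh y'\sinh z\big],$$

where

$$x=\langle t_l-\bar t,t_{l'}-\bar t\rangle,\quad y=\zeta\langle\mathsf u_l,t_{l'}-\bar t\rangle,\quad y'=\zeta\langle\mathsf u_{l'},t_l-\bar t\rangle,\quad z=\zeta^2\mathbb 1_{l=l'} .$$

Always $|x|\le4$. If $l=l'$, then $|y|,|y'|\le2\zeta$, so the term is $O(\zeta^4)$. If $l\ne l'$, then $z=0$ and $|y|,|y'|\le\zeta/\rho$, so the term is $O(\zeta^4/\rho^4)$. ∎

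### B Proof of Theorem 4.1

**The bound $1/n$.** Mix $f_\circ$ with a different smooth, compactly supported density in proportion $t$. For small $t$ the mixture lies in $\mathcal F$, and $\theta$ is a nonconstant polynomial in $t$. Choose a small $t_0>0$ at which its derivative is nonzero. The $\chi^2$-divergence between the mixtures at $t$ and $t_0$ is $O((t-t_0)^2)$, and the error can only reduce it. Le Cam's two-point bound with $t-t_0\asymp n^{-1/2}$ gives $\mathcal R_n\gtrsim1/n$.

For the other bound, let $\Lambda=\log n$ in case (i) and $\Lambda=1$ in case (ii).

**Step 1: parameters.** Let $k=2^{j_1}$ now be the smallest power of two with $k^\Xi\ge n\Lambda$. We will choose a small $\epsilon_0$, a large integer $J_0$ and a small $\epsilon$, in this order. Put

$$J=J_0\vee\big\lfloor k^{\chi\wedge(1-1/(4p))}\big\rfloor,\qquad T=k^{s+1/2}J^{-1/2},\qquad u_0=\log T,\qquad\alpha=\epsilon k^{-s}J^{-1/2}.$$

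Let $\rho$ be the largest power of two with $\rho^{4p-1}\le J$, and let $\kappa=2^{j_0}=k/\rho$. For large $n$ we have $J\rho\le k$. Moreover $J=o(k)$ and $T\to\infty$. For $j\ge j_0$ set

$$\mathsf w_j=2^{-2jp}+T^{-2}2^{-2jq},\qquad\tau_j=\big(1+\min\{j-j_0,|j-j_1|\}\big)^{-2},\qquad y_j=u_0-jd\log2 .$$

Then $\sum_j\tau_j\lesssim1$ and $\mathsf w_{j_1}=k^{-2p}(1+Jk^{-\chi})$.

If $\chi\ge0$, then $\mathsf w_{j_1}\asymp k^{-2p}$ and $k^\Xi\asymp k^{2s+2p}\sqrt{J\rho}$. If $\chi<0$, then $J=J_0$, $\mathsf w_{j_1}\asymp k^{-2p-\chi}$ and $\Xi=2s+2p+\chi$. In both cases,

$$n\Lambda\,\mathsf w_{j_1}\alpha^2\lesssim\epsilon^2\sqrt{\rho/J}\le\epsilon^2\rho^{1-2p}.\tag{B.1}$$

We also have

$$\mathsf w_j\le2\,\mathsf w_{j_1}(k/2^j)^{2p}\quad(j\le j_1),\qquad\mathsf w_j\le\mathsf w_{j_1}2^{j_1-j}\quad(j>j_1).\tag{B.2}$$

The first inequality holds termwise if $q\le p$, and follows from $T\ge1$ if $q>p$. The second uses $p,q>\frac12$.

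**Step 2: hypotheses.** Take a smooth $b\ge|\psi|$ supported in $[-1,A_0+1]$, and put $b_l(u)=k^{1/2}b(ku-l)$. Let $\Pi$ be the orthogonal projection onto the levels $j<j_0$. Expanding in the scaling functions of level $j_0$ gives $|\Pi b_l|\lesssim\kappa k^{-1/2}$.

With $A=2A_0+4$, define $J$ groups of $\rho$ positions,

$$\mathcal L_i=\{A^2\rho i+Am:1\le m\le\rho\},\qquad1\le i\le J .$$

For $l\in\mathcal L_i$, the functions $b_l$ and $\Pi b_l$ are supported where $\kappa u-A^2i\in[-A+1,2A-1]$. So there is a fixed smooth $\tilde b\ge0$, supported in $(-A,2A)$, such that

$$B_i(u):=\alpha\kappa k^{-1/2}\,\tilde b(\kappa u-A^2i)\ge\alpha|\Pi b_l(u)|\qquad(l\in\mathcal L_i).$$

A parameter is $\vartheta=(l_i,e_i)_{i\le J}$ with $l_i\in\mathcal L_i$ and $e_i\in\{0,\pm1\}$. Put

$$\Delta_i=\alpha\big(b_{l_i}-\Pi b_{l_i}+e_i\psi_{j_1l_i}\big),\qquad G_i=B_i+\Delta_i,\qquad\Delta_\vartheta=\sum_i\Delta_i,\qquad G_\vartheta=\sum_iG_i .$$

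The $G_i$ are nonnegative and have disjoint supports in $[0,2A^2]$. Since $\Pi$ preserves integrals, $\int G_i=\int B_i\asymp\alpha k^{-1/2}$, independently of $\vartheta$. Also $\|G_i^{(m)}\|_2\lesssim\alpha k^m$ for integers $0\le m\le R$. By interpolation,

$$\|G_\vartheta\|_{H^s}\lesssim\epsilon,\qquad\int G_\vartheta\lesssim\epsilon/T .\tag{B.3}$$

Next define a background $\mathsf b(u)=W(u)/(1+e^{2u})$, where

$$W(u)=\frac1{\Lambda\cosh(u/\Lambda)}\ \ \text{in case (i)},\qquad W(u)=\sum_{j\ge j_0}\frac{\tau_j}{\cosh(2\delta(u-y_j))}\ \ \text{in case (ii)}.$$

In both cases $W\lesssim1$, $\int W\lesssim1$, and $|W^{(m)}|\lesssim W$ for each $m$. With $\mathsf f_\circ$ denoting $f_\circ$ in logarithmic coordinates, set

$$\mathsf f_\vartheta=c_n\mathsf f_\circ+\epsilon_0\mathsf b+T^{-1}G_\vartheta(\cdot-u_0).$$

The normalizing constant $c_n\in(0,1)$ does not depend on $\vartheta$.

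The last two terms contribute $\epsilon_0W/(2\cosh u)$ and a translate of $e^uG_\vartheta$ to $F$. By (B.3), they add $O(\epsilon_0+\epsilon)$ to both $\|F\|_{H^s}$ and $\mathbb E\,e^{2\xi}$. So all hypotheses lie in $\mathcal F$ when $\epsilon_0$ and $\epsilon$ are small. Since $\log\mathsf b$ is Lipschitz uniformly in $n$,

$$\mathsf g_\vartheta=\mathsf f_\vartheta*\mathsf e\ge\epsilon_0\,\mathsf b*\mathsf e\gtrsim\mathsf b .\tag{B.4}$$

Under both priors, the $l_i$ are independent and uniform on $\mathcal L_i$. Under $\pi_0$ all $e_i$ vanish. Under $\pi_1$ they are independent symmetric signs, independent of the positions.

**Step 3: separation.** The operator $\mathcal D$ is local. Hence $\theta$ equals a constant plus $\sum_i\Theta_i(l_i,e_i)$, where

$$\Theta_i=\|\mathcal D(e^uG_i)\|_2^2+2\big\langle\mathcal D^*\mathcal DF_*(\cdot+u_0),\,e^uG_i\big\rangle,\qquad F_*=e^u(c_n\mathsf f_\circ+\epsilon_0\mathsf b).$$

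On $u_0+[0,2A^2]$, the function $F_*$ and its derivatives are $O(1/T)$. So the cross term is

$$O(\alpha k^{-1/2}/T)=O(\alpha^2J/(\epsilon k))=o(\alpha^2).$$

For large $n$ we therefore have $|\Theta_i|\lesssim\alpha^2k^{2a}$, and

$$\tfrac12\Theta_i(l,1)+\tfrac12\Theta_i(l,-1)-\Theta_i(l,0)=\alpha^2\|\mathcal D(e^u\psi_{j_1l})\|_2^2\gtrsim\alpha^2k^{2a}.$$

The constants in these two bounds depend on neither $J_0$ nor $\epsilon$.

The prior means of $\theta$ thus differ by some $D_n\gtrsim J\alpha^2k^{2a}=\epsilon^2k^{-2(s-a)}$. The prior standard deviations are $\lesssim D_n/\sqrt J$. Fix $J_0$ so large that, under each prior, $\theta$ lies within $D_n/4$ of its mean with probability at least $7/8$.

**Step 4: one observation.** Let $\pi,\pi'$ be arbitrary priors. Write $\Delta_\pi-\Delta_{\pi'}=\sum_{j\ge j_0}\Delta^{(j)}$, where $\Delta^{(j)}$ is the component at wavelet level $j$. All components are supported in one fixed compact set. Then

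$$H:=\mathsf g_\pi-\mathsf g_{\pi'}=\sum_jH_j,\qquad H_j=T^{-1}\Delta^{(j)}(\cdot-u_0)*\mathsf e .$$

On every line $x$ where the bound in (4.1) holds, Plancherel's identity, (A.2) and (A.1) give

$$\int H_j^2\,e^{2xy}dy\lesssim T^{2x-2}\,2^{-2j(q+xd)}\|\Delta^{(j)}\|_2^2=T^{-2}2^{-2jq}e^{2xy_j}\|\Delta^{(j)}\|_2^2 .\tag{B.5}$$

*Case (ii).* Applying (B.5) with $x=\pm\delta$ and $x=1\pm\delta$ gives

$$\tau_j\int\frac{H_j^2}{\mathsf b}\le\int H_j^2\,(1+e^{2y})\cosh(2\delta(y-y_j))\,dy\lesssim\mathsf w_j\|\Delta^{(j)}\|_2^2 .$$

By (B.4), the divergence is $\lesssim\int H^2/\mathsf b$. The Minkowski and Cauchy–Schwarz inequalities then yield

$$\mathrm{KL}(\mathsf g_\pi\,\|\,\mathsf g_{\pi'})\lesssim\Lambda\sum_{j\ge j_0}\mathsf w_j\tau_j^{-2}\|\Delta^{(j)}\|_2^2 .\tag{B.6}$$

*Case (i).* Here we first modify the densities slightly. Let $\mathsf r_\vartheta=T^{-1}G_\vartheta(\cdot-u_0)*\mathsf e$. The variable $\eta$ has exponential moments on both sides, and $u_0\lesssim\log n$. So for $E=[-C\log n,C\log n]$ with $C$ large, $\int_{E^c}\mathsf r_\vartheta\le n^{-2}$.

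Remove $\mathsf r_\vartheta\mathbb 1_{E^c}$ from $\mathsf g_\vartheta$, and add the multiple of $\mathsf b$ with the same mass. This preserves (B.4). It changes the law of the sample by at most $1/n$ in total variation.

Since $\int H=0$, the difference $H$ becomes

$$\tilde H=H\mathbb 1_E-\Big(\int_EH\Big)\frac{\mathsf b}{\int\mathsf b}.$$

This is an orthogonal projection of $H\mathbb 1_E$ in $L^2(1/\mathsf b)$. As $W\gtrsim1/\Lambda$ on $E$,

$$\int\frac{\tilde H^2}{\mathsf b}\le\int_E\frac{H^2}{\mathsf b}\lesssim\Lambda\int H^2(1+e^{2y})\,dy .$$

Now (B.5) with $x=0$ and $x=1$ gives (B.6) for the modified densities.

**Step 5: the sample.** Define

$$h_\vartheta=C_1\Big(\sqrt{\Lambda\mathsf w_j}\;\tau_j^{-1}\langle\Delta_\vartheta,\psi_{jl'}\rangle\Big)_{j\ge j_0,\ l'\in\mathbb Z}.$$

By (B.6), the divergence hypothesis of Lemma 4.3 holds for a constant $C_1$ that does not depend on $\epsilon$. These finitely many vectors span a finite-dimensional subspace of $\ell^2$.

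No wavelet of level $j\ge j_0$ meets bumps $b_l$ from two different groups. So different groups occupy disjoint sets of coordinates. The part of $\sqrt nh_\vartheta$ belonging to group $i$ has the form $t_{l_i}+e_i\zeta\mathsf u_{l_i}$, where $\mathsf u_l$ is the coordinate vector of $(j_1,l)$. Disjointness of supports gives $\langle t_l,\mathsf u_{l'}\rangle=0$ for distinct $l,l'\in\mathcal L_i$. By (B.1),

$$\zeta^2=C_1^2\,n\Lambda\mathsf w_{j_1}\alpha^2\lesssim\epsilon^2\sqrt{\rho/J}.$$

We have $\sum_{l'}\langle b_l,\psi_{jl'}\rangle^2\lesssim1\wedge(2^j/k)$. With (B.1) and (B.2) this gives

$$\|t_l\|^2\lesssim\epsilon^2\rho^{1-2p}\Big(\sum_{j_0\le j\le j_1}(1+j-j_0)^4(k/2^j)^{2p-1}+\sum_{j>j_1}(1+j-j_1)^42^{j_1-j}\Big)\lesssim\epsilon^2 .$$

For small $\epsilon$, therefore, $\|t_l\|\le1$ and $\zeta\le1$. It follows that $\|h_\vartheta\|^2\le4J/n\le1$, so Lemma 4.3 applies.

Both Gaussian mixtures are products over the groups. By Lemma A.1, the divergence between the two laws of the sample is

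$$\lesssim J\zeta^4/\rho\lesssim\epsilon^4 .$$

For small $\epsilon$ and large $n$, Pinsker's inequality shows that the two original mixtures are within $1/4$ in total variation.

Finally, turn an estimator into a test by comparing it with the midpoint of the two prior means. The two error probabilities of this test sum to at least $3/4$. By Step 3, the two probabilities of $|\hat\theta-\theta|\ge D_n/4$ then sum to at least $1/2$. Hence

$$\mathcal R_n(\varphi)\ge D_n^2/64\gtrsim k^{-4(s-a)}\asymp(n\Lambda)^{-4(s-a)/\Xi}.\qquad∎$$

## References

Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 36–67.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

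Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* 15, 3551–3573.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35, 1907–1930.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33, 2930–2956.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.* 2, 101–126.

Johannes, J. and Neubert, B. (2025). Goodness-of-fit testing from observations with multiplicative measurement error. arXiv:2512.01838.

Johannes, J. and Siebel, M. (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.

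Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland, 411–423.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24, 659–681.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Neubert, B., Comte, F. and Johannes, J. (2024). Quadratic functional estimation from observations with multiplicative measurement error. arXiv:2408.06862.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 211–249.

Schluttenhofer, S. and Johannes, J. (2020). Minimax testing and quadratic functional estimation for circular convolution. arXiv:2004.12714.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

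Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
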